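# Efficiency of multivariate weighted least squares with constant-correlation weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage Multivariate Weighted Least Squares Estimators (MWLSEs) of observation-driven models are usually run with time-varying variances and a constant correlation matrix. The conditional laws for which such weights match maximum likelihood are studied, with each variance allowed to be an arbitrary function of the whole mean vector. These laws are the exponential families whose correlations are unchanged by exponential tilting. For three or more connected components there are exactly two kinds: Gaussian laws, and sums of independent gamma jumps over a common Poisson count. For two components this rigidity fails: every correlation in $(0,1)$ is carried by an infinite-dimensional class of regular non-negative families, which is constructed. In every dimension, dependent counts are excluded, and so are dependent regular families of continuous positive laws. Finally, an autoregression for non-negative data with exact zeros is given in which equicorrelation weights attain the information bound.

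## 1 Introduction

Multivariate non-negative time series are commonly described through their conditional means. Examples are count autoregressions (Fokianos et al., 2020) and duration models (Hautsch, 2012). Joint likelihoods for such data are often intractable, and quasi-likelihoods built from the margins ignore contemporaneous dependence. Armillotta (2023) proposes a two-stage MWLSE which recovers this information through a working covariance matrix, in the spirit of Liang and Zeger (1986). His Theorem 3 shows that the MWLSE is as efficient as the Maximum Likelihood Estimator (MLE) when the conditional law is a linear exponential family and its covariance is correctly specified. In all his examples the working correlation matrix is constant over time.

This raises the question of whether the theorem and the examples are compatible: for which conditional laws can constant-correlation weights be fully efficient?

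Some obstructions are known. If each variance depends on its own mean only, the estimating function is generally not a gradient (McCullagh and Nelder, 1989, Sec. 9.3). For binary data, a fixed correlation may violate the Fréchet bounds (Chaganty and Joe, 2004). Neither fact settles the question, because the MWLSE leaves the form of the variances free. Nor is it settled by the classifications of multivariate exponential families which prescribe the diagonal of the variance function (Bar-Lev et al., 1994), its polynomial form (Casalis, 1996; Hassairi and Letac, 2025) or its determinant (Kokonendji and Masmoudi, 2006). Families with constant correlations and free variances appear not to have been studied.

Three results on these families are proved. They are completely classified when three or more components are connected by non-zero correlations (Theorem 1). In the plane they are shown to form an infinite-dimensional class (Theorem 2). In any dimension, correlated pairs cannot be counts, and in a regular family they are Gaussian or have an atom (Theorem 3).

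The proofs borrow from hyperbolic equations. Rigidity rests on a Riccati blow-up along characteristics, an idea of Lax (1964). In the plane, constant correlation is a special case of flatness of a Hessian metric, for which Liu (2025) constructs local potentials by the hodograph method. The quadratic form used below is modelled on the free energy of dispersionless hierarchies (Krichever, 1994). What has to be added here is that the solutions are global and are cumulant functions of positive measures.

Section 2 reduces the efficiency problem to exponential families. Section 3 states the main results, Section 4 gives a time series example and Section 5 concludes. All proofs are in the Appendix.

## 2 Inefficiency of constant-correlation weights

Let $\{Y_t\}$ be a stationary ergodic process in $\mathbb R^d$ whose conditional density given the past is $f_{\lambda_t}$, where $\lambda_t=\lambda_t(\theta_0)$ is the conditional mean. The following assumption is made.

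**A1.** The densities $f_\lambda$ are positive with respect to a common measure and continuously differentiable in $\lambda$, which ranges over a connected open set $\Lambda$. The law $f_\lambda$ has mean $\lambda$ and a continuous positive definite covariance $V(\lambda)$. The score $s(y,\lambda)=\nabla_\lambda\log f_\lambda(y)$ is square integrable, with $\mathrm E_\lambda s=0$ and $\mathrm E_\lambda[s\,(Y-\lambda)']=I_d$.

The MWLSE minimizes $\sum_t(Y_t-\lambda_t(\theta))'\hat W_t(Y_t-\lambda_t(\theta))$, where $\hat W_t$ is a first-stage estimate of a weight $W_t$. The weights considered here are
$$W_t=V^*(\lambda_t)^{-1},\qquad V^*(\lambda)=D(\lambda)^{1/2}PD(\lambda)^{1/2},\tag{1}$$
where $P=(r_{ij})$ is a fixed non-singular correlation matrix and $D(\lambda)$ is any positive diagonal matrix function. They need not be correctly specified.

Write $\dot\lambda_t=\partial\lambda_t(\theta_0)/\partial\theta'$ and $s_t=s(Y_t,\lambda_t)$. The asymptotic covariance of the MWLSE (Armillotta, 2023, Thm. 2) and the Fisher information are
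$$\Sigma=H^{-1}\mathrm E[\dot\lambda_t'W_tV(\lambda_t)W_t\dot\lambda_t]H^{-1},\qquad \mathcal I=\mathrm E[\dot\lambda_t's_ts_t'\dot\lambda_t],$$
with $H=\mathrm E[\dot\lambda_t'W_t\dot\lambda_t]$. The weights are called *efficient* if $\Sigma=\mathcal I^{-1}$.

To make efficiency a property of the conditional law rather than of one mean equation, it is required over a small class of models. Fix a set $E$ with $0<\mathrm P_\lambda(E)<1$. A *threshold model* has a scalar parameter, $\theta_0=0$, and
$$\lambda_t(\theta)=\lambda^{(k)}+\theta v^{(k)}\quad\text{when}\quad(1_E(Y_{t-1}),\dots,1_E(Y_{t-n}))=k\in\{0,1\}^n,$$
with $\lambda^{(k)}\in\Lambda$ and $v^{(k)}\ne0$. The regime is an irreducible finite Markov chain, so a stationary ergodic version exists.

**Proposition 1.** *Assume A1. If every threshold model admits efficient weights (1), possibly depending on the model, then $\{f_\lambda\}$ is an open part of a natural exponential family with constant correlation matrix. Conversely, for such a family $V^*=V$ is efficient in every model where $\mathcal I$ is finite and non-singular.*

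This reduction is a variant of the attainment condition for the Cramér–Rao bound (Wijsman, 1973); see also Gourieroux et al. (1984).

In an exponential family $V^{-1}$ is a Hessian in $\lambda$, so $\partial_i(V^{-1})_{ij}=\partial_j(V^{-1})_{ii}$. If each $V_{ii}$ depends on $\lambda_i$ alone, it must therefore be constant whenever $(P^{-1})_{ij}\neq0$ for some $j\ne i$. This classical remark excludes the variances $\lambda_i$, $\lambda_i^2$ and $\lambda_i(1-\lambda_i)$ when $P\ne I_d$. The rest of the paper concerns general $D(\lambda)$.

## 3 Exponential families with constant correlation

Let $\mu$ be a positive measure on $\mathbb R^d$, not concentrated on an affine hyperplane. Put $L(\eta)=\int e^{\eta'y}\mu(dy)$ and $K=\log L$, and assume that the interior $\mathcal H$ of $\{L<\infty\}$ is non-empty. The natural exponential family (NEF) generated by $\mu$ consists of the laws $e^{\eta'y-K(\eta)}\mu(dy)$, $\eta\in\mathcal H$. It is *regular* if $\{L<\infty\}$ is open. With subscripts denoting derivatives, it has constant correlation $P$ if
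$$K_{ij}=r_{ij}\sqrt{K_{ii}K_{jj}}\quad\text{on }\mathcal H.\tag{2}$$
By analyticity it suffices that (2) holds on an open subset.

Join $i$ and $j$ by an edge when $r_{ij}\ne0$. Then $K$ is a sum over the connected components of this graph, and the corresponding blocks of $Y$ are independent. Only connected graphs need to be considered.

**Example 1** (Common-count Tweedie families). Let $\alpha\in(0,\infty]^d$ have at most one infinite entry, let $\phi>0$, and set
$$K(\eta)=\phi\prod_{i=1}^df_i(\eta_i),\qquad f_i(\eta_i)=\begin{cases}(-\eta_i)^{-\alpha_i},\ \eta_i<0,&\alpha_i<\infty,\\ e^{\eta_i},&\alpha_i=\infty.\end{cases}\tag{3}$$
To generate $Y$, draw $N$ from the Poisson law with mean $K(\eta)$. Given $N$, the $Y_i$ are independent gamma variables with shape $\alpha_iN$ and rate $-\eta_i$, except that $Y_i=N$ if $\alpha_i=\infty$. With $h_i=f_i'/f_i$ and $\beta_i=\alpha_i/(1+\alpha_i)\in(0,1]$, one has $K_{ii}=h_i^2K/\beta_i$ and $K_{ij}=h_ih_jK$ for $i\neq j$. Hence
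$$r_{ij}=\sqrt{\beta_i\beta_j},\qquad i\neq j.$$

The margins are Tweedie laws (Jørgensen, 1987), and no novelty is claimed for the distribution itself. It differs from the additive common-shock law of Furman and Landsman (2010), and from the gamma-mixed Poisson family, whose correlations vary with the mean. In (3) the variance of a gamma component depends on all $d$ means.

**Theorem 1.** *Let $d\ge3$. A NEF has a constant correlation matrix with connected graph if and only if it is a Gaussian location family with such a correlation matrix, or the image of a family (3) under coordinatewise affine maps.*

No regularity, steepness or infinite divisibility is assumed.

The statement is false for $d=2$. Given $r\in(0,1)$, choose $0<p_1<p_2$ with $r=2\sqrt{p_1p_2}/(p_1+p_2)$. For $q\in(p_1,p_2)$ define
$$l_1(q)=\frac{p_2-q}{p_2-p_1},\quad l_2(q)=\frac{q-p_1}{p_2-p_1},\quad a(q)=\frac{\big(p_1(p_2^2-q^2),\ p_2(q^2-p_1^2)\big)'}{q(p_2^2-p_1^2)}.$$

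**Theorem 2.** *Every $q_0\in(p_1,p_2)$ has a compact neighbourhood $J$ with the following property. For each non-zero finite positive measure $\nu$ on $J$ and each $x\in(0,\infty)^2$, the system*
$$x_ie^{\xi_i}=\int l_i(q)\,e^{a(q)'\xi}\,\nu(dq),\qquad i=1,2,\tag{4}$$
*has a unique solution $\xi\in\mathbb R^2$. There is a regular, infinitely divisible NEF $F_\nu$ on $[0,\infty)^2$, with mean domain $(0,\infty)^2$, whose covariance at $\eta=-x$ is*
$$K_{ij}=\frac{p_ip_j}{p_i+p_j}\,e^{\xi_i+\xi_j}.\tag{5}$$
*In particular $F_\nu$ has constant correlation $r$. The map $\nu\mapsto F_\nu$ is injective, and $F_\nu$ is a coordinatewise affine image of a family (3) only if $\nu$ is a point mass.*

Thus no finite-parameter list can describe the planar families. Their supports are nevertheless restricted.

**Theorem 3.** *Let a NEF on $\mathbb R^2$ have constant correlation $r\ne0$.*

*(i) It is not concentrated on $\{0,1,2,\dots\}^2$.*

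*(ii) If it is regular and not Gaussian, then $\mu$ has an atom.*

### 3.1 Efficiency results for MWLSEs

**Corollary 1.** *Assume A1, $Y_t\ge0$, and that every threshold model admits efficient weights (1). Let $P$ be the true conditional correlation matrix, which is constant by Proposition 1.*

*(a) If the data are counts or binary, the components are conditionally independent.*

*(b) The same holds if the margins have no atoms and the NEF of Proposition 1 is regular.*

*(c) If $d\ge3$ and $P$ is an equicorrelation matrix with $r\ne0$, then $r>0$ and the conditional law is a translate of (3) with all $\alpha_i=r/(1-r)$.*

*(d) If $d\ge4$, then $P$ is not of the autoregressive form $(r^{|i-j|})$ with $r\neq0$.*

## 4 Conditional mean modeling example

Corollary 1(c) identifies the variances that should accompany an equicorrelation matrix $P$. Fix $r\in(0,1)$ and $\phi>0$, put $\alpha=r/(1-r)$, and consider
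$$\lambda_t=\mathbf c+\mathbf BY_{t-1},\qquad \kappa_t=\phi\prod_{i=1}^d\lambda_{i,t}^{\,r/(1+(d-1)r)},\qquad Y_{i,t}=\frac{\lambda_{i,t}Z_{i,t}}{\alpha\kappa_t}.\tag{6}$$
Given the past, $N_t$ is Poisson with mean $\kappa_t$. Given also $N_t$, the $Z_{i,t}$ are independent gamma variables with shape $\alpha N_t$ and rate one.

This is family (3) in its mean parametrization, with $\phi$ rescaled. All components vanish together with probability $e^{-\kappa_t}$, as losses or volumes driven by the same arrivals would. The conditional covariance is
$$V(\lambda_t)=(r\kappa_t)^{-1}\operatorname{diag}(\lambda_t)\,P\operatorname{diag}(\lambda_t).\tag{7}$$

**Proposition 2.** *Let $\theta=(\mathbf c,\mathbf B)$ range over a compact set of arrays with positive entries. Let $\theta_0$ be an interior point at which $\mathbf B_0$ has spectral radius less than one. Then (6) has a stationary ergodic solution with all moments finite. For known $r$, the MWLSE with least squares first stage and working covariance (7) satisfies $\sqrt T(\hat\theta-\theta_0)\to N(0,\mathcal I^{-1})$ in distribution.*

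The value of $\phi$ is not needed to compute the estimator. The weights differ from those used for duration data in Armillotta (2023) only by a scalar factor proportional to $\kappa_t$.

## 5 Conclusions

Constant-correlation weights can match maximum likelihood across mean specifications only for special conditional laws. For three or more connected non-negative series, the law must be a common-count Tweedie law. For dependent counts no such law exists, whatever the working variances. For two series, the admissible laws form an infinite-dimensional class.

The results concern exact efficiency and do not measure the loss in other cases. Theorem 2 is not claimed to exhaust the planar families, and it is left open whether regularity can be removed from Theorem 3(ii).

## Appendix A

### A.1 Preliminary results

Put $u_i=K_{ii}^{1/2}$, $C_{ijk}=K_{ijk}/(u_iu_ju_k)$ and $c_{ik}=C_{iik}$, so that $\partial_k\log K_{ii}=u_kc_{ik}$. Differentiating (2) gives
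$$2C_{ijk}=r_{ij}(c_{ik}+c_{jk})\quad\text{for all }i,j,k.\tag{A.1}$$
For an edge $\{i,j\}$, the case $k=i$ reads
$$c_{ii}=2c_{ij}/r_{ij}-c_{ji}.\tag{A.2}$$
Suppose that, on a set of two or three indices, there are distinct $v_i>0$ with
$$r_{ij}=2v_iv_j/(v_i^2+v_j^2).\tag{A.3}$$
Then on that set (A.1) is solved by the two-dimensional space of symmetric tensors
$$C_{ijk}=A\,v_iv_jv_k+B\,(v_iv_jv_k)^{-1}.\tag{A.4}$$
Replacing each $v_i$ by $1/v_i$ preserves (A.3) and exchanges $A$ and $B$.

**Lemma 1.** *(i) If $\eta\in\mathcal H$ and $t\mapsto K(\eta+tw)$ agrees near $0$ with a function analytic on an open interval, then it is finite and agrees with that function on the whole interval.*

*(ii) With all other coordinates fixed, $K$ cannot equal $\varphi(\eta_j)\psi(\eta_i)+\chi(\eta_j)$ plus an affine function on an open rectangle, if $\varphi$ and $\chi$ continue analytically along the real line up to a finite point $b$ and tend to zero there.*

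*Proof.* A finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point (Widder, 1941, Ch. II, Thm. 5b). This gives (i).

For (ii), part (i) extends the formula up to $b$. Let $\eta_j\to b$, using monotone convergence for one sign of $y_j$ and dominated convergence for the other. Then $\log L$ is finite and affine in $\eta_i$ on an interval of the line $\eta_j=b$. Hence $y_i$ is $\mu$-a.e. constant, which is excluded. ∎

**Lemma 2.** *Suppose (A.4) holds on an index set, with smooth functions $A$ and $B$. Let $\sum_kw_kv_k=0$ and $X=\sum_kw_ku_k^{-1}\partial_k$, with sums over that set. Then*
$$X\log K_{ii}=v_i^{-2}B\sum_kw_kv_k^{-1},\qquad XA=\tfrac12\Big(\sum_kw_kv_k^3\Big)A^2.\tag{A.5}$$

*Proof.* Freeze the other coordinates and put $\omega_n=\sum_kv_k^nu_k\,d\eta_k$. By (A.4),
$$d\log K_{ii}=v_i^2A\,\omega_1+v_i^{-2}B\,\omega_{-1}.$$
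Since $\omega_1(X)=0$, the first formula follows. The vectors $(v_i^2)$ and $(v_i^{-2})$ are linearly independent, so $A\omega_1$ is closed. Moreover
$$d\omega_1=\tfrac12\sum_kv_ku_k\,d\log K_{kk}\wedge d\eta_k=\tfrac12A\,\omega_1\wedge\omega_3+\tfrac12B\,\omega_{-1}\wedge\omega_{-1}=\tfrac12A\,\omega_1\wedge\omega_3.$$
Thus $dA\wedge\omega_1+\frac12A^2\omega_1\wedge\omega_3=0$. Contracting with $X$ gives the second formula. ∎

### A.2 Proofs of the results

#### Proof of Proposition 1

By A1,
$$\Sigma-\mathcal I^{-1}=\operatorname{Var}\big[H^{-1}\dot\lambda_t'W_t(Y_t-\lambda_t)-\mathcal I^{-1}\dot\lambda_t's_t\big].$$
Given two points of $\Lambda$, take a threshold model whose regimes pair each point with each coordinate vector. Every regime has positive probability. Efficiency therefore gives $V^*(\lambda)^{-1}(y-\lambda)=c\,s(y,\lambda)$ a.e. at both points, with $c=H/\mathcal I$. Multiplying by $(y-\lambda)'$ and integrating yields $V=cV^*$ at both points. Hence the correlation matrix of $V$ is constant and $s=V^{-1}(y-\lambda)$.

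By continuity, for almost every $y$ this identity holds for all $\lambda$. Taking $d+1$ affinely independent such $y$ shows that $V^{-1}$ is the Jacobian of a map $\eta(\lambda)$ and that $V^{-1}\lambda$ is a gradient. So $f_\lambda(y)\propto h(y)e^{\eta(\lambda)'y}$, and $\eta(\Lambda)$ is open.

Conversely, in a NEF $s=V^{-1}(y-\lambda)$, so $W_t=V(\lambda_t)^{-1}$ gives $\Sigma=\mathcal I^{-1}$. ∎

#### Proof of Theorem 1

Sufficiency is clear from Example 1. For necessity, call an edge *Gaussian* if all entries of $C$ with indices in that edge vanish on $\mathcal H$. Connected triples, labelled $1,2,3$, are examined first.

*Step 1: both edges of a path are Gaussian.* Let $r_{13}=0$ and $r_{12}r_{23}\ne0$. By (A.1), $C_{13k}=0$ for all $k$. The case $(i,j,k)=(3,2,1)$ then gives $c_{21}=0$, that is $K_{122}=0$.

On a rectangle in $(\eta_1,\eta_2)$ it follows that $K_{12}=f(\eta_1)$, $K_{22}=g(\eta_2)$ and $K_{11}=f^2/(r_{12}^2g)$. The identity $\partial_2K_{11}=\partial_1K_{12}$ shows that $(1/g)'=r_{12}^2f'/f^2$, so both sides equal a constant $c$.

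If $c\ne0$, then $1/g=c(\eta_2-b)$ and, up to an affine function,
$$K=c^{-1}(\eta_2-b)\log|\eta_2-b|+(\eta_2-b)\int f\,d\eta_1.$$
This contradicts Lemma 1(ii). So $c=0$ and $K_{11},K_{12},K_{22}$ are constant on every such rectangle. The edge $\{2,3\}$ is treated in the same way.

*Step 2: linear algebra of a triangle.* Let $r_{12}r_{13}r_{23}\ne0$ and $\tau=C_{123}$. By (A.1), for cyclic $(i,j,k)$ one can write
$$c_{ik}=\tau/r_{ij}+z_k,\qquad c_{jk}=\tau/r_{ij}-z_k.$$
Equating the two expressions (A.2) for $c_{11}$ gives $z_1+z_2/r_{12}+z_3/r_{13}=0$. By symmetry $Mz=0$, where $M=(1/r_{ij})_{i,j\le3}$.

The tensor is determined by $(\tau,z)$, and $M$ has rank at least two because $|r_{12}|<1$. If $M$ is non-singular then $z=0$, and for every ordering $(i,j,k)$,
$$c_{ik}=\tau/r_{ij},\qquad c_{kk}=(2/\beta_k-1)\,c_{ik},\qquad \beta_k:=r_{ik}r_{jk}/r_{ij}.\tag{A.6}$$
In this case all three edges are Gaussian if $\tau\equiv0$, and none is otherwise.

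*Step 3: if $M$ is singular, all three edges are Gaussian.* Here
$$0=\det M=1+\frac{2}{r_{12}r_{13}r_{23}}-r_{12}^{-2}-r_{13}^{-2}-r_{23}^{-2},$$
which forces $r_{12}r_{13}r_{23}>0$. After sign changes all three correlations are positive. Writing $1/r_{23}=\cosh x$ and $1/r_{13}=\cosh y$, the equation gives $1/r_{12}=\cosh(x\pm y)$. Thus $1/r_{ij}=\cosh\log(v_i/v_j)$ with distinct $v_i>0$, which is (A.3). By Step 2 the solutions of (A.1) form a space of dimension at most two, so (A.4) holds.

Choose $w\ne0$ orthogonal to $(v_k)$ and $(v_k^{-1})$. By (A.5), $u_1,u_2,u_3$ are constant along the integral curves of $X$. These curves are therefore straight segments, on which $K$ is quadratic.

By Lemma 1(i), $L$ is finite on the whole line containing such a segment. A line contained in a convex set and meeting its interior lies in that interior, so the line lies in $\mathcal H$. By analyticity $u_1,u_2,u_3$ are constant on all of it. Hence every integral curve of $X$ is defined for all real times.

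A Vandermonde determinant shows that $\sum_kw_kv_k^3\ne0$. The only solution of the Riccati equation in (A.5) defined on all of $\mathbb R$ is then $A=0$. By symmetry $B=0$.

*Step 4: a dichotomy.* By Steps 1–3, two adjacent edges are either both Gaussian or both not. Since the graph is connected, all edges are Gaussian or none is.

In the first case every $c_{ik}$ vanishes, using (A.1) for non-edges. Then (A.1) gives $C\equiv0$, and the family is Gaussian.

In the second case no triple is a path, so the graph is complete, and every triple satisfies (A.6) with $\tau\not\equiv0$. Choose an open box in $\mathcal H$ on which none of these $\tau$ vanishes.

*Step 5: integration on the box.* By (A.6), $h_k:=\partial_k\log K_{ii}$ is non-zero and does not depend on $i\ne k$. Also $\partial_k\log K_{kk}=(2/\beta_k-1)h_k$. In particular $\beta_k$ does not depend on the triple, and $\beta_i\beta_j=r_{ij}^2<1$.

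For distinct $i,j,k$, the mixed derivatives of $\log K_{kk}$ and $\log K_{ii}$ give
$$\partial_ih_j=\partial_jh_i,\qquad \partial_ih_j=(2/\beta_i-1)\,\partial_jh_i.$$
One of $\beta_i,\beta_j$ differs from one, so both derivatives vanish and $h_k=h_k(\eta_k)$. By (A.6), $h_i/h_j$ is a constant multiple of $u_i/u_j$. Logarithmic differentiation in $\eta_i$ yields
$$h_i'=(1/\beta_i-1)h_i^2.\tag{A.7}$$

Choose $f_k>0$ with $f_k'/f_k=h_k$ and put $F=\prod_kf_k$. Then $F_{ii}=h_i^2F/\beta_i$ and $F_{ij}=h_ih_jF$ for $i\ne j$. The functions $F_{ii}$ and $K_{ii}$ have the same logarithmic derivatives. Together with (2), this gives $K_{ij}=\phi_{ij}F_{ij}$ for constants $\phi_{ij}$. Comparing $\partial_jK_{ii}$ with $\partial_iK_{ij}$, and using $F_{iij}\ne0$, shows that all these constants are equal. So $K=\phi F$ plus an affine function.

If $\beta_k=1$, which happens for at most one $k$, then $f_k$ is a non-constant exponential. Otherwise (A.7) gives $f_k\propto|b_k-\eta_k|^{-\alpha_k}$ with $\alpha_k=\beta_k/(1-\beta_k)\ne0$. Lemma 1(ii) excludes $\alpha_k<0$, and convexity then gives $\phi>0$. After coordinatewise affine maps and a tilt, $K$ equals (3) up to a constant on an open set. Uniqueness of Laplace transforms completes the proof. ∎

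#### Proof of Theorem 2

*Step 1: solving (4) in the complex domain.* Write $\xi_i=p_iR+S/p_i$. A direct calculation gives
$$e_q:=e^{a(q)'\xi}=e^{qR+S/q},\qquad 1-a_1(q)-a_2(q)=\frac{(q-p_1)(p_2-q)}{q(p_1+p_2)}.$$
In particular $e_{p_i}=e^{\xi_i}$, and $\bar a=a(q_0)$ has positive entries with $\|\bar a\|_1<1$.

The signed measure $\pi_q=\delta_q-l_1(q)\delta_{p_1}-l_2(q)\delta_{p_2}$ annihilates affine functions. Put
$$\Delta(q,q')=\frac12\iint\frac{pp'}{p+p'}\,\pi_q(dp)\,\pi_{q'}(dp').$$
Then $\Delta(q_0,q_0)=\frac12\int_0^\infty\big(\int pe^{-pt}\pi_{q_0}(dp)\big)^2dt>0$, so $\Delta>0$ on $J^2$ for small $J$. Let $g_1,g_2$ denote the right-hand sides of (4), and let
$$g_0(\xi)=\iint\Delta(q,q')\,e_qe_{q'}\,\nu(dq)\,\nu(dq').$$

Set $\gamma=(1+\|\bar a\|_1)/2$, $m=\pi/(1-\gamma)$ and $\delta=\max_J\|a(q)-\bar a\|_1$. Shrink $J$ so that $2\delta m\le\pi/3$ and $\|\bar a\|_1+2\delta\le\gamma$.

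On the tube $\mathcal D=\{\xi\in\mathbb C^2:\|\operatorname{Im}\xi\|_\infty\le m\}$, the integrands of $e^{-\bar a'\xi}g_i$ and $e^{-2\bar a'\xi}g_0$ have arguments in $[-\pi/3,\pi/3]$. The modulus of each integral is therefore at least half the integral of the modulus. So the three functions have holomorphic logarithms, real on $\mathbb R^2$, with
$$\|\nabla\log g_i-\bar a\|_1\le2\delta\quad(i=1,2),\qquad\|\nabla\log g_0-2\bar a\|_1\le4\delta.\tag{A.8}$$

For $x\in(\mathbb C\setminus(-\infty,0])^2$, the map $\xi\mapsto(\log g_i(\xi)-\log x_i)_{i=1,2}$ is a $\gamma$-contraction in the maximum norm. It sends $\mathcal D$ into its interior because $\gamma m+\pi=m$. Its unique fixed point $\xi(x)$ solves (4), is holomorphic in $x$, and is real for positive $x$.

Define $k(x)=g_0(\xi(x))$. By (A.8), $\partial\xi/\partial\log x=-(I_2-1_2\bar a')^{-1}+O(\delta)$, where $1_2=(1,1)'$. Hence, with $\alpha=2\bar a/(1-\|\bar a\|_1)$,
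$$\Big|\frac{\partial\log k}{\partial\log x_i}+\alpha_i\Big|\le\varepsilon,\qquad i=1,2.\tag{A.9}$$
Here $\varepsilon\to0$ as $J$ shrinks, uniformly in $x$ and $\nu$. Assume $\varepsilon<\min_i\alpha_i$.

*Step 2: the Hessian.* For $\eta\in(-\infty,0)^2$ put $K(\eta)=k(-\eta)$, $\sigma=\nu+\eta_1\delta_{p_1}+\eta_2\delta_{p_2}$ and
$$\Psi(\eta,R,S)=\frac12\iint\frac{pq}{p+q}\,e_pe_q\,\sigma(dp)\,\sigma(dq).$$
Differentiation gives
$$\Psi_R=\frac12\Big(\int p\,e_p\,\sigma(dp)\Big)^2,\qquad\Psi_S=\frac12\Big(\int e_p\,\sigma(dp)\Big)^2.$$
At the solution of (4) one has $e_p\sigma(dp)=\int e_q\,\pi_q(dp)\,\nu(dq)$. So $\Psi=K$ there, and both integrals in parentheses vanish.

Thus $\Psi_R$, $\Psi_S$ and all their first derivatives vanish at the solution. By the chain rule $K_{ij}=\Psi_{\eta_i\eta_j}$, which is (5).

*Step 3: $k$ is the Laplace transform of a positive function.* Let $\mathcal C$ be the contour which comes from infinity along $\arg z=-3\pi/4$, follows the unit circle through $1$, and leaves along $\arg z=3\pi/4$. For $y\in(0,\infty)^2$ define
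$$\ell(y)=\frac1{(2\pi\mathrm i)^2}\iint_{\mathcal C\times\mathcal C}e^{y'z}k(z)\,dz_1dz_2.$$
This function is real by conjugation symmetry. By (A.9) and Cauchy's theorem, either contour may be dilated. Hence
$$\frac{y_1y_2\,\ell(y)}{k(1/y_1,1/y_2)}=\frac1{(2\pi\mathrm i)^2}\iint_{\mathcal C\times\mathcal C}e^{z_1+z_2}z_1^{-\alpha_1}z_2^{-\alpha_2}\,e^{\zeta(y,z)}\,dz_1dz_2,$$
where $|\zeta|\le\varepsilon(|\log z_1|+|\log z_2|)$ by (A.9).

By dominated convergence and Hankel's formula, the right-hand side tends to $1/(\Gamma(\alpha_1)\Gamma(\alpha_2))$ as $\varepsilon\to0$, uniformly in $y$ and $\nu$. So $\ell>0$ everywhere once $J$ is small.

For $x\in(0,\infty)^2$, use the contours $\rho\,\mathcal C$ with $\rho<\min_ix_i$. On and to the right of them, $|k(z)|=O(\prod_i|z_i|^{\varepsilon-\alpha_i})$. Fubini's theorem and Cauchy's formula, with each contour closed to the right, give
$$\int e^{-x'y}\ell(y)\,dy=\frac1{(2\pi\mathrm i)^2}\iint\frac{k(z)\,dz_1dz_2}{(x_1-z_1)(x_2-z_2)}=k(x).$$

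*Step 4: the family.* The compound Poisson measure $\mu=\delta_0+\sum_{n\ge1}\ell^{*n}/n!$ has cumulant function $K$. By (A.9), $k\to\infty$ as either $x_i\downarrow0$, so $\{L<\infty\}=(-\infty,0)^2$. The family is therefore regular. Its mean domain is the interior $(0,\infty)^2$ of its convex support (Barndorff-Nielsen, 1978, Thm. 9.2).

Two measures generating the same NEF differ by a constant and a tilt, and the common domain $(-\infty,0)^2$ rules out a tilt. So $F_\nu$ determines the Hessian (5), and hence the map $x\mapsto\xi(x)$. This map is onto $\mathbb R^2$ by (4). It thus determines $g_1+g_2=\int e^{qR+S/q}\nu(dq)$, and therefore $\nu$.

Finally, suppose $F_\nu$ is a coordinatewise affine image of (3). Its domain forces $K=\phi\,x_1^{-\tilde\alpha_1}x_2^{-\tilde\alpha_2}$ plus an affine function. By (5), $\xi$ is then affine in $\log x$, so $\log g_1$ is affine in $\xi$. This happens only if $\nu$ is a point mass. ∎

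#### Proof of Theorem 3

(i) Suppose the contrary. Then $\mathcal H$ contains a translate of the negative quadrant. Shift $Y_1$ so that its least value is $0$, and let $j$ be its least positive value. With $z=e^{\eta_1}$, write $L=\sum_{n\ge0}z^nL_n(\eta_2)$. As $z\to0$,
$$K_{11}\sim j^2z^jL_j/L_0,\qquad K_{12}=O(z^j),\qquad K_{22}\to(\log L_0)''.$$
Since $r\ne0$, this forces $(\log L_0)''=0$. After an integer shift of $Y_2$ and a rescaling of $\mu$, one has $L_0=1$.

Let $n\ge j$ be the first index for which $L_n$ is not constant. Then $K_{12}=nz^nL_n'+O(z^{n+1})$ and $K_{22}\sim z^nL_n''$, with $L_n''>0$. So
$$r^2=\lim_{z\to0}z^{n-j}\frac{n^2(L_n')^2}{j^2L_jL_n''}.$$
Hence $n=j$, and $r^2=(L_j')^2/(L_jL_j'')$ for all sufficiently negative $\eta_2$.

Now $L_j$ is a non-constant series in integer powers of $e^{\eta_2}$, with non-negative coefficients and exponents bounded below. As $\eta_2\to-\infty$, the ratio tends to $1$ if the least exponent is non-zero, and to $0$ otherwise. Both limits contradict $0<r^2<1$.

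(ii) After a sign change $r\in(0,1)$, so (A.3) holds for some $v_1\ne v_2$. By (A.2) the tensor $C$ is determined by $c_{12}$ and $c_{21}$, so (A.4) holds. As the family is not Gaussian, one may assume by symmetry that $A\ne0$ at some point.

Take $w=(v_2,-v_1)$, for which $\sum_kw_kv_k^3\neq0$. By the Riccati equation in (A.5), the maximal integral curve $\eta(t)$ of $X$ through that point has a finite endpoint $t^*$. It leaves every compact subset of $\mathcal H$ as $t\to t^*$. Along the curve, (A.5) also shows that
$$v_1^2\log K_{11}-v_2^2\log K_{22}\ \text{ is constant}.\tag{A.10}$$

The densities $\varphi_t(y)=e^{\eta(t)'y-K(\eta(t))}$ satisfy
$$\|\partial_t\varphi_t\|_{L^1(\mu)}\le\{\operatorname{Var}(\dot\eta'Y)\}^{1/2}=(w'Pw)^{1/2}.$$
They therefore converge in $L^1(\mu)$ to a probability density $\varphi_*$ as $t\to t^*$.

Suppose $K_{11}$ stays bounded away from zero. By (A.10) so does $K_{22}$. Then $\dot\eta$ is bounded and $\eta(t)$ converges to some $\eta^*$. Passing to an a.e. convergent subsequence gives $\varphi_*(y)\propto e^{y'\eta^*}$. So $L(\eta^*)<\infty$, and $\eta^*\in\mathcal H$ by regularity, which is a contradiction.

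Hence $K_{11}\to0$ along a sequence, and $K_{22}\to0$ along it by (A.10). By Fatou's lemma, two independent draws from $\varphi_*\mu$ have zero mean squared distance. So $\varphi_*\mu$ is a point mass, and $\mu$ has an atom. ∎

#### Proof of Corollary 1

By Proposition 1 the conditional laws belong to a NEF satisfying (2). Freezing all natural parameters except $\eta_i,\eta_j$ and projecting gives a planar NEF with constant correlation $r_{ij}$. It is regular if the original family is, and it is not Gaussian because $Y\ge0$. In cases (a) and (b), Theorem 3 gives $P=I_d$, so $K$ is a sum of univariate functions.

In cases (c) and (d), Theorem 1 applies. Non-negativity excludes Gaussian laws and reflections of (3), so $r_{ij}=\sqrt{\beta_i\beta_j}$. Equicorrelation forces $\beta_i=r$ for all $i$, and positive rescalings only change $\phi$. This proves (c). For $d\ge4$ one has $r_{12}r_{34}=r_{13}r_{24}$, which fails for $(r^{|i-j|})$. This proves (d). ∎

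#### Proof of Proposition 2

Let $v$ be a positive vector with $v'\mathbf B_0=\rho v'$, where $\rho<1$. By Jensen's inequality, for every integer $n\ge1$,
$$\mathrm E[(v'Y_t)^n\mid Y_{t-1}=y]\le(v'\mathbf c_0+\rho v'y)^n\,\mathrm E\big[(Z_{1,t}/(\alpha\kappa_t))^n\mid Y_{t-1}=y\big].$$
The cumulants of $Z_{1,t}$ are proportional to $\kappa_t$, so the last factor is a polynomial in $1/\kappa_t$ with constant term one. Moreover $\kappa_t$ is bounded away from zero and tends to infinity with $\|y\|$. This gives a geometric drift for $1+(v'y)^n$ outside a bounded set.

The chain jumps to $0$ with probability $e^{-\kappa_t}$. It is therefore irreducible and aperiodic, and bounded sets are small. Stationarity, ergodicity and finiteness of all moments follow from Meyn and Tweedie (1993, Thm. 15.0.1).

The mean is linear in $\theta$, and the law of $Y_t$ is not concentrated on a hyperplane. The least squares estimator $\hat\theta_1$ is thus $\sqrt T$-consistent, and
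$$\sqrt T(\hat\theta-\theta_0)=\Big(\frac1T\sum_t\dot\lambda_t'W_t(\hat\theta_1)\dot\lambda_t\Big)^{-1}\frac1{\sqrt T}\sum_t\dot\lambda_t'W_t(\hat\theta_1)(Y_t-\lambda_t)$$
whenever the unconstrained minimizer lies in the parameter set.

Near $\theta_0$, $W_t(\theta)$ and its first derivatives are uniformly bounded by a polynomial in $\|Y_{t-1}\|$. By the uniform ergodic theorem, the first factor tends to $\mathcal I^{-1}$. The derivatives of $\dot\lambda_t'W_t(\theta)(Y_t-\lambda_t)$ with respect to the argument of $W_t$ have mean zero, so their averages tend to zero uniformly. Replacing $\hat\theta_1$ by $\theta_0$ therefore changes the second factor by $o_p(1)$.

The martingale central limit theorem gives the limit $N(0,\mathcal I)$ for that factor. In particular, the unconstrained minimizer lies in the parameter set with probability tending to one, and the result follows. ∎
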